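# Twice the Margin: A Sharp Threshold for Inference in Large Margin Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Large margin Boltzmann machines (LMBMs) are undirected models for structured prediction that are trained with one hinge loss per label. Their generalization bound requires the margin to be large compared with the couplings between labels, and their predictions come from an integer program. In this paper, we ask whether the margin that makes an LMBM generalize also makes its inference tractable. We show that tractability takes twice as much. The threshold in the generalization bound is positive for all input fields exactly when the margin γ exceeds a signed degeneracy κ of the couplings. If γ ≥ (2+ε)κ, greedy search finds the zero-loss assignment of K labels in O(K log K) flips, on any graph. If only γ ≥ (2−ε)κ is promised, finding it is NP-hard under randomized reductions, even at bounded degree. The same factor of two governs the margin that certifies a most probable labeling. Above twice that margin, a local search perceptron learns in polynomial time. Below it, inference and learning are both hard under standard quasi-polynomial assumptions.

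## 1 Introduction

Boltzmann machines [Hinton and Sejnowski, 1983] model dependencies among binary variables on arbitrary graphs, at the price of intractable learning and inference. The LMBM of Miao and Rao [2009] removes inference from training. It asks each label to be correct with margin γ given all the others, and it predicts by minimizing the sum of the resulting hinge losses. Its error is at most its expected loss divided by a *threshold* T, a lower bound on the loss of every labeling other than the prediction.

For the directed version of the model, one property yields both a threshold and a fast branch and bound algorithm [Miao and Rao, 2010]. The same algorithm was observed to take exponential time on LMBMs. Yet a positive threshold is a strong restriction on the couplings, since it allows at most one zero-loss labeling per input. The familiar conditions that guarantee this, namely small row sums and small eigenvalues, also make the labeling easy to find. It is natural to ask whether every machine with a positive threshold behaves this way.

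In this paper, we answer this question for pairwise machines, the model of Miao and Rao's experiments. We make four contributions. (1) We determine the critical margin κ for a positive threshold, and the critical margin ρ for a zero-loss labeling to be the maximum a posteriori (MAP) labeling. (2) We show that above 2κ, local search solves zero-loss inference and inherits the generalization bound. (3) Our main result is that no efficient algorithm can lower the constant 2, for either κ or ρ, under standard complexity assumptions. (4) We show that 2ρ is also the threshold for efficient learning, assuming suitable one-way functions.

## 2 Large Margin Boltzmann Machines

**Definition 2.1.** A pairwise LMBM with K labels has a margin γ > 0 and weights $\mathbf w=(\Theta,W)$, where W is symmetric with zero diagonal. An input x with $\|x\|_2\le1$ produces the *field* $h=\Theta x$. A labeling $y\in\{-1,1\}^K$ has probability proportional to $e^{F(y)}$, margins $m_i(y)$ and loss $L(y)$, where

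$$F(y)=h^\top y+\tfrac12y^\top Wy,\qquad m_i(y)=y_i(h+Wy)_i,\qquad L(y)=\sum_i[\gamma-m_i(y)]_+ .$$

The machine predicts by solving:

**Optimization Problem 2.2.** $\hat y=\arg\min_y L(y)$.

If $L(y)\ge T>0$ whenever $y\ne\hat y$, then $\Pr(\hat y\ne y)\le\mathbb E[L(y)]/T$ for every data distribution [Miao and Rao, 2009, Theorem 4.1]. We call Problem 2.2 *zero-loss inference* when the minimum is promised to be zero. This is the case of a machine that fits its data perfectly.

**Definition 2.3.** With z ranging over the nonzero vectors of $\{-1,0,1\}^K$, the *signed degeneracy* and *signed density* of W are

$$\kappa=\max_z\ \min_{i:z_i\ne0}z_i(Wz)_i,\qquad \rho=\max_z\frac{z^\top Wz}{\|z\|_1}.$$

### 2.1 Relationship to Other Measures of Coupling

For an adjacency matrix, κ is the degeneracy and ρ is the maximum average degree. In general, ρ is the QP-Ratio objective of Bhaskara *et al.* [2012].

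**Remark 2.4.** $\max_{ij}|w_{ij}|\le\kappa\le\rho\le2\kappa$, and $\rho\le\lambda_{\max}(W)\le\max_i\sum_j|w_{ij}|$.

*Proof.* For ρ ≤ 2κ we peel as in [Charikar, 2000]. Every nonzero z has a nonzero coordinate with $z_i(Wz)_i\le\kappa$. Setting it to zero lowers $z^\top Wz$ by at most 2κ, and we repeat. The first inequality comes from vectors with two nonzero entries, and the others are immediate. □

Miao and Rao use the threshold $\gamma-\max_i\sum_j|w_{ij}|$. When this is positive, a zero-loss labeling is simply the sign of h. When $\gamma>\lambda_{\max}$, a zero-loss labeling is the unique maximizer over $[-1,1]^K$ of the concave function $F(u)-\lambda_{\max}\|u\|_2^2/2$, because the gradient points strictly outward there. This is a relaxation of the type in [Ravikumar and Lafferty, 2006]. Both conditions can be far too strong. A star with unit weights has κ = 1 and ρ < 2, but $\lambda_{\max}=\sqrt{K-1}$.

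## 3 Critical Margins and Greedy Inference

The results of this section rest on two identities. The first is implicit in the proof of Remark 4.2 of [Miao and Rao, 2009].

**Lemma 3.1.** *Let y and y′ differ exactly on S, and let z = (y−y′)/2. Then*

$$m_i(y)+m_i(y')=2z_i(Wz)_i\quad(i\in S),\tag{1}$$

$$F(y)-F(y')=2\sum_{i\in S}m_i(y)-2z^\top Wz.\tag{2}$$

*Proof.* Substitute $y'=y-2z$, and use $z_i=y_i=-y'_i$ on S. □

**Theorem 3.2.**

*(a) If γ > κ, then T = γ−κ is a threshold for every field. If γ ≤ κ, some field has two zero-loss labelings.*

*(b) If γ > ρ, then for every field, any zero-loss labeling is the unique MAP labeling. If γ ≤ ρ, this fails for some field.*

*Proof.* (a) Let $y\ne\hat y$. By (1), some i has $m_i(y)+m_i(\hat y)\le2\kappa$. Hence $2L(y)\ge L(y)+L(\hat y)\ge2(\gamma-\kappa)$.

Conversely, let z attain κ, let y agree with z on its support S, and put $y'=y-2z$. Set $h_i=-(W(y-z))_i$ on S, so that both labelings have margin $z_i(Wz)_i\ge\kappa$ there. Off S, let $h_i$ be a large positive multiple of $y_i$.

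(b) If $L(y)=0$, then (2) gives $F(y)-F(y')\ge2(\gamma-\rho)|S|$. Equality holds when z attains ρ, y agrees with z on S, and $h=\gamma y-Wy$. □

We now consider iterated conditional modes [Besag, 1986] in the following form. The procedure GREEDY(τ) starts at the sign of h. While some margin is below −τ, it flips the label with the smallest margin. Flipping label i raises F by $2|m_i|$, and the starting point is within $\sum_{i,j}|w_{ij}|\le K^2\kappa$ of the maximum of F. For τ > 0, there are therefore at most $K^2\kappa/(2\tau)$ flips.

**Theorem 3.3.** *Suppose Δ = γ−2κ > 0.*

*(a) For 0 ≤ τ < Δ, the output ỹ of* GREEDY(τ) *satisfies* $\Pr(\tilde y\ne y)\le\mathbb E[L(y)]/(\Delta-\tau)$ *for every data distribution.*

*(b) If a zero-loss labeling exists,* GREEDY(0) *reaches it within* $1+(\gamma K/\Delta)\ln(\gamma K^2/\Delta)$ *flips.*

*Proof.* (a) If $y\ne\tilde y$, then (1) gives an i with $m_i(y)\le2\kappa+\tau$. Thus $L(y)\ge\Delta-\tau$, and Markov's inequality applies.

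(b) Let $L(y^*)=0$, let $y\ne y^*$, and put $b=-\min_i m_i(y)$. By (1), $b\ge\Delta$. So every labeling except $y^*$ has a flip that gains at least 2Δ, and $y^*$ maximizes F. By (2) and ρ ≤ 2κ,

$$F(y^*)-F(y)\le2K(b+2\kappa)\le2b\,\gamma K/\Delta .$$

The next flip gains 2b, so it shrinks this gap by a factor of $1-\Delta/(\gamma K)$ or better. The gap starts below $K^2\gamma$ and is at least 2Δ until $y^*$ is reached. □

### 3.1 Relation to Other Stability Conditions

Bilu and Linial [2010] showed that local stability alone leaves Max-Cut NP-hard. Bilu *et al.* [2013] gave algorithms for locally stable instances that are also dense, metric or expanding. For random couplings, labelings with positive margins are studied in [Dandi *et al.*, 2023; Huang and Sellke, 2025]. Sontag *et al.* [2010] show when single-label constraints identify the weights, which is a question about training.

The closest statement in form to ours is that k-center clustering becomes tractable at perturbation resilience 2 [Balcan *et al.*, 2016]. Like that work, we reduce from problems with unique solutions. Our reductions face a further obstacle: they must produce couplings for which the solution is unique under *every* field, and remains so when the margin is nearly halved.

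## 4 Hardness Below Twice the Critical Margin

Call a 3-CNF formula φ(t,s) *unambiguous* if each t has at most one satisfying s.

**Theorem 4.1.** *Fix 0 < ε < 1. There are two constructions of the following kind. From φ, they compute γ > 0 and W. From φ and t, they compute a field h(t). From a satisfying pair (t,s), they compute a labeling that has zero loss in the field h(t) and from which s can be read off.*

*(a) The first takes polynomial time, and its graph has degree bounded in terms of ε. If φ is unambiguous, then γ ≥ (2−ε)κ.*

*(b) The second has running time, weights and fields bounded by* $2^{O(\log^4|\varphi|)}$*. If φ is unambiguous, then γ ≥ (2−ε)ρ.*

The couplings do not depend on t. One machine therefore serves for all instances, which enter only through the field.

**Corollary 4.2.** *Fix 0 < ε < 1. Unless NP = RP, no randomized polynomial-time algorithm solves zero-loss inference under the promise γ ≥ (2−ε)κ. Unless NP has randomized quasi-polynomial-time algorithms, the same holds under the stronger promise γ ≥ (2−ε)ρ, where the solution is also the unique MAP labeling.*

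*Proof.* Valiant and Vazirani [1986] give a randomized polynomial-time reduction that preserves unsatisfiability and, with inverse polynomial probability, turns a satisfiable formula into one with exactly one solution. Convert the result to 3-CNF, preserving the number of solutions, and apply Theorem 4.1 with t empty. Run the inference algorithm for its allotted time, and check the assignment that it returns. □

To prove Theorem 4.1, fix a large integer k. We will obtain γ = 1−1/k, with κ or ρ at most 1/2 + O(1/k).

Both constructions use continuous variables, which we simulate by splitting vertices into blocks, as in [Bilu *et al.*, 2013]. Let $\mu_1,\dots,\mu_N$ be positive integer *masses*, and let A be a rational matrix with $\mu_aA_{ab}=\mu_bA_{ba}$. Write $\langle u,v\rangle_\mu=\sum_a\mu_au_av_a$, with corresponding weighted norms $\|\cdot\|_{2,\mu}$ and $\|\cdot\|_{1,\mu}$.

Let r be the least positive integer with $r\ge k\max_a|A_{aa}|$. Replace each index a by a block of $r\mu_a$ labels. For distinct labels i and j in blocks a and b, possibly equal, put $w_{ij}=A_{ab}/(r\mu_b)$. This W is symmetric.

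For θ > 0, a *θ-core* is a nonzero $u\in[-1,1]^N$ with $\operatorname{sgn}(u_a)(Au)_a>\theta$ whenever $u_a\ne0$.

**Lemma 4.3.**

*(i) For* $v\in\{-1,1\}^N$*, copy v and the field v−Av onto the blocks. Then all margins are at least 1−1/k.*

*(ii) If there is no θ-core, then κ ≤ θ+1/k.*

*(iii) If* $\langle u,Au\rangle_\mu\le\theta\|u\|_{1,\mu}$ *on* $[-1,1]^N$*, then ρ ≤ θ+1/k.*

*Proof.* Let $\bar z$ be the vector of block averages of z. For i in block a,

$$(Wz)_i=(A\bar z)_a-\frac{A_{aa}}{r\mu_a}z_i,$$

and the last coefficient has absolute value at most 1/k. This gives (i).

For (ii), suppose $z_i(Wz)_i>\theta+1/k$ on the support of some $z\neq0$. Then $z_i(A\bar z)_a>\theta$ there. So the nonzero entries in each block share one sign, and $\bar z$ is a θ-core.

For (iii), use $z^\top Wz\le r\langle\bar z,A\bar z\rangle_\mu+\|z\|_1/k$ and $r\|\bar z\|_{1,\mu}\le\|z\|_1$. □

### 4.1 Signed Degeneracy

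We first express φ as a linear system with a strong form of uniqueness.

**Lemma 4.4.** *One can build in polynomial time a system CX = b(t), with C independent of t, in which each equation has at most three unknowns, all with coefficients ±1. Each satisfying (t,s) yields a 0/1 solution containing s. If φ is unambiguous, no nonzero σ with entries in {−1,0,1} has Cσ = 0.*

*Proof.* Take an unknown $X_f$ for every nonzero 0/1 function f of the variables of φ that depends on at most four of them. The equations are:

- $X_f+X_{f'}=X_{f+f'}$, whenever $ff'=0$ and f, f′ together depend on at most four variables;
- $X_1=1$;
- $X_f=0$, whenever f = 1 forces some fixed clause to be violated;
- $X_f=t_j$, when f is the j-th variable of t.

A satisfying pair gives the solution $X_f=f(t,s)$.

Suppose σ ≠ 0 has entries in {−1,0,1} and Cσ = 0. For each set I of at most four variables, σ defines an integer signed measure $\sigma_I$ on $\{0,1\}^I$. These measures are consistent under marginalization. Each has total zero and gives every event a value in {−1,0,1}. Thus $\sigma_I$ is either zero or a difference $\mathbf 1_{a^I}-\mathbf 1_{b^I}$ of two distinct point masses.

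Some $\sigma_I$ is nonzero, so $\sigma_{\{i\}}\ne0$ for some variable i. Then $\sigma_I\ne0$ for all I containing i. By consistency, the points $a^I$ and $b^I$ for these sets are restrictions of two global assignments a and b, with $a_i\ne b_i$. Taking I to consist of i and the variables of a clause shows that both satisfy φ. The last family of equations shows that they agree on t. Hence φ is not unambiguous. □

The next construction uses graded weights to give a symmetric network a direction, as in simulations of circuits by Hopfield nets [Orponen, 1996]. Its long chains, along which a defect spreads, were suggested by spatial coupling [Kudekar *et al.*, 2011].

*Proof of Theorem 4.1(a).* For each unknown, build a cycle with one segment for each equation containing it. A segment consists of a *port*, a *reader* and $k^3-k$ *chain vertices*, in this order. The edges from these vertices to their successors have weights

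$$k^2,\ k,\ k+1,\ \dots,\ k^3 .$$

Let $\mu_a$ be the weighted degree of a, and let $(A_0u)_a$ be the weighted average of u at its two neighbors. Ports and readers put weight 1/(k+1) on their successor. Chain vertices put weight at most 1/2 + 1/k on theirs.

Regard each equation as a vector c, with entries ±1 on its own ports, and set

$$A=A_0-k\sum_c cc^\top .$$

All ports have the same mass, so A has the required symmetry. Every port belongs to one equation and all blocks have bounded size, so W has bounded degree.

Given a 0/1 solution X, let v equal $2X_f-1$ on the cycle of f. Then $A_0v=v$, so $v-Av=k\sum_c(c^\top v)c$. Each $c^\top v$ is determined by b(t). This defines the field, and Lemma 4.3(i) gives zero loss at γ = 1−1/k.

Let φ be unambiguous, and suppose that u is a θ-core with θ = 1/2 + 2/k. For an equation c, put $\lambda=k\,c^\top u$, so that $(Au)_a=(A_0u)_a-c_a\lambda$ at its ports. If λ ≠ 0, then $c_au_a$ has the sign of λ at one of these ports. The core inequality there gives $\theta<1-|\lambda|$. Therefore every equation has

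$$|\lambda|<\tfrac12 .\tag{3}$$

Now consider any vertex in the support of u. Its successor, together with λ if the vertex is a port, contributes less than θ to its core inequality. So its predecessor is nonzero and has the same sign. It follows that u has a constant sign $\sigma_f\in\{-1,0,1\}$ on each cycle. On a nonzero cycle, the core inequality at each reader gives $|u_a|>1/2+1/k$ at the preceding port.

By (3), $|c^\top u|<1/(2k)$. This sum has at most three nonzero terms, each of magnitude in $(1/2+1/k,\,1]$. It cannot have exactly one. It cannot have two of the same sign, since a third would leave more than 2/k uncancelled. So it has either no nonzero terms or exactly two of opposite signs.

Hence Cσ = 0 with σ ≠ 0, contradicting Lemma 4.4. By Lemma 4.3(ii), κ ≤ 1/2 + 3/k. □

### 4.2 Signed Density

The long chains above have density close to γ, so part (b) needs a different construction. We encode solutions as the 0/1 points of a translate of a subspace V whose vectors are all far from having constant magnitude on their support. We use multilinear extensions [Babai *et al.*, 1991] and consistent signed weights on local views. The latter are a real-valued form of the super-assignments of Dinur *et al.* [2003].

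**Views.** Pad φ so that t and s each have $n=2^d=O(|\varphi|)$ bits and there are at most 2n clauses. New bits of s are fixed by unit clauses, and new bits of t are set to zero. Index the bits by $\{0,1\}^d$. Put R = 24n, and let $\mathbb F$ be the smallest prime field whose size q satisfies

$$9R\sqrt\delta\le k^{-2},\qquad\text{where }\delta=2d/q .$$

A pair (t,s) extends uniquely to a multilinear map $f=(f^1,f^2):\mathbb F^d\to\mathbb F^2$.

Let U be an affine subspace of $\mathbb F^d$ of dimension at most three. A *view* on U is a restriction $a=(a^1,a^2)$ of a multilinear map to U that is Boolean on $U\cap\{0,1\}^d$ and satisfies every clause whose points all lie in U. Restrictions of views are views. The views on U with a given first component form a *class*.

**Tests.** For $p'\in\mathbb F^d$, let $\mathcal T(p')$ list the point sets of the clauses, the interpolation sets

$$\{(p'_1,\dots,p'_{j-1},\xi,e):\xi\in\{0,1,p'_j\}\},\qquad 1\le j\le d,\quad e\in\{0,1\}^{d-j},$$

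and all their subsets. Pad the list to length R with copies of the empty set. It contains {p′} and every singleton of $\{0,1\}^d$.

Draw p and p′ independently and uniformly, and draw Q uniformly from $\mathcal T(p')$. Let $U=U_Q$ be the affine span of $Q\cup\{p\}$. Let ν be the law of U and $\mathcal U$ its support, which includes all single points. All expectations below refer to this experiment.

**The subspace.** For each $U\in\mathcal U$, take a coordinate $u_U(a)$ of mass ν(U) for every view a. Write $u_U$ for the vector of these coordinates. Number the views on each U by distinct vectors $\iota(a)\in\mathbb F_2^J$, with J as small as possible and common to all U. For each $\omega\in\mathbb F_2^J$, add a coordinate $u_{U,\omega}$ of mass $\nu(U)/(k2^J)$. Define V by three conditions:

- (V1) $u_{U'}(b)=\sum_{a:\,a|_{U'}=b}u_U(a)$ whenever $U'\subseteq U$ both lie in $\mathcal U$;
- (V2) $u_U$ sums to zero on each class;
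- (V3) $u_{U,\omega}=\sum_{a:\,\omega\cdot\iota(a)=1}u_U(a)$.

The key fact is that a class typically has at most one large entry. Let $\eta_U$ be the maximum of $\min(|u_U(a)|,|u_U(b)|)$ over distinct views a, b in a common class, or zero if there is no such pair.

**Lemma 4.5.** *If φ is unambiguous and u satisfies* (V1)*, then* $\mathbb E\,\eta_U\le\Lambda/k^2$*, where* $\Lambda=\mathbb E\|u_U\|_1$.

*Proof. Step 1: collisions are rare.* Say that two distinct views *collide* at a point if the first component in which they differ as functions takes equal values at that point. Distinct views that agree at a point collide there. Define $D(U,p)\ge0$ by

$$D(U,p)^2=\sum_{(a,b)\text{ colliding at }p}|u_U(a)|\,|u_U(b)|,$$

where the sum is over ordered pairs.

Given Q and U, the point p is uniform either on U or on U minus the affine span of Q. Either set is at least half of U. By the Schwartz–Zippel lemma, a fixed pair collides at p with probability at most δ. Jensen's inequality gives $\mathbb E D(U,p)\le\sqrt\delta\,\Lambda$. Hence

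$$\Gamma=\sum_{Q\in\mathcal T(p')}D(U_Q,p)\qquad\text{satisfies}\qquad\mathbb E\,\Gamma\le R\sqrt\delta\,\Lambda .$$

The views on U with $a(p)=\beta$ form the *fiber* over β. Its *leader* is the view with the largest $|u_U(a)|$, with ties broken in a fixed order. If the absolute values in a fiber have sum $S_1$ and maximum $S_\infty$, then $(S_1-S_\infty)^2\le S_1^2-S_\infty S_1\le D(U,p)^2$. Thus

$$\text{the non-leaders in a fiber have total absolute value at most }D(U,p).\tag{4}$$

*Step 2: a large entry decodes to a solution.* Write $u_p$ and $\eta_p$ for $u_{\{p\}}$ and $\eta_{\{p\}}$. If $u_p(\beta)\ne0$, every $U_Q$ has a nonempty fiber over β, by (V1). Let $a_Q$ be its leader. Let $f_\beta$ be the multilinear extension of $e\mapsto a_{\{e\}}(e)$ from $\{0,1\}^d$. This map depends on p and β, but not on p′.

Suppose that $|u_p(\beta)|>2\Gamma$, and let $Q'\subseteq Q$. By (V1), the entry of $u_{U_{Q'}}$ at the restriction of $a_Q$ differs from $u_p(\beta)$ by a sum of non-leaders on $U_Q$. By (4), its absolute value exceeds Γ. By (4) on $U_{Q'}$, this restriction must be the leader $a_{Q'}$.

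Taking Q′ to be a singleton shows that the leaders assign one consistent value to each tested point. The clause tests then show that $f_\beta$ encodes a satisfying pair. On each interpolation set, the values are affine in ξ. Induction on j therefore gives

$$a_{\{p'\}}(p')=f_\beta(p').\tag{5}$$

*Step 3: points.* For each p with $\eta_p>0$, fix values β ≠ β′ attaining $\eta_p$. They have the same first component. Let $\mathcal E$ be the event that $f^1_\beta$ and $f^1_{\beta'}$ are distinct but agree at p′. Given p, it has probability at most δ.

Suppose $\eta_p>2\Gamma$. Let a and a′ be the leaders over β and β′ on $\ell=U_{\{p'\}}$. By (4), both entries exceed $\eta_p/2$ in absolute value. Since $\eta_p/2>D(\ell,p)$, the two views do not collide at p. Their first components agree at p, so these components agree on all of ℓ. By (5), $f^1_\beta(p')=f^1_{\beta'}(p')$.

Outside $\mathcal E$, the two solutions therefore have the same t. By unambiguity, $f_\beta=f_{\beta'}$. Then (5) shows that a and a′ collide at p′, so $\eta_p/2\le D(\ell,p')$. In all cases,

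$$\eta_p\le2\Gamma+2D(\ell,p')+\eta_p\mathbf 1_{\mathcal E}.$$

By symmetry, $\mathbb ED(\ell,p')=\mathbb ED(\ell,p)\le\mathbb E\Gamma$. As δ ≤ 1/2, we obtain $\mathbb E\eta_p\le8R\sqrt\delta\,\Lambda$.

*Step 4: general subspaces.* Suppose $\eta_U>D(U,p)$, and let a, b attain $\eta_U$. By (4), both are leaders, so their fibers are distinct. The values a(p) and b(p) have the same first component, and both have entries of absolute value at least $\eta_U-D(U,p)$ in $u_p$. Thus $\eta_U\le\eta_p+D(U,p)$ always, and $\mathbb E\eta_U\le9R\sqrt\delta\,\Lambda\le\Lambda/k^2$. □

**Lemma 4.6.** *If φ is unambiguous, every u ∈ V satisfies*

$$\|u\|_{2,\mu}^2\le\left(\tfrac12+\tfrac3k\right)\|u\|_\infty\|u\|_{1,\mu}.$$

*Proof.* Normalize so that $\|u\|_\infty=1$. Since $u_U$ sums to zero, (V3) gives

$$u_{U,\omega}=-\tfrac12\sum_a(-1)^{\omega\cdot\iota(a)}u_U(a).$$

By Parseval's identity, the average of $u_{U,\omega}^2$ over ω is $\|u_U\|_2^2/4$. Consequently

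$$\|u_U\|_2\le2,\qquad\|u\|_{2,\mu}^2=\left(1+\tfrac1{4k}\right)\mathbb E\|u_U\|_2^2 .$$

Write $u_U=u'_U+u''_U$, where $u'_U$ retains one entry of largest magnitude from each class. By (V2), that entry carries at most half of the absolute sum of its class. Hence $\|u'_U\|_2^2\le\|u_U\|_1/2$. For the remainder,

$$\|u''_U\|_2^2\le2\|u''_U\|_2\le2\sqrt{\eta_U\|u_U\|_1}.$$

By Cauchy–Schwarz and Lemma 4.5, this has expectation at most 2Λ/k. Finally, $\Lambda\le\|u\|_{1,\mu}$ and $(1+\frac1{4k})(\frac12+\frac2k)\le\frac12+\frac3k$. □

*Proof of Theorem 4.1(b).* Multiply all masses by $k2^JRq^{2d}$. They become positive integers, and Lemma 4.6 is unaffected. Let $\bar\mu$ be their sum, let P be the orthogonal projection onto V for $\langle\cdot,\cdot\rangle_\mu$, and set

$$A=I-M(I-P),\qquad M=k^2\bar\mu .$$

For a satisfying pair with extension f, let $X_U(a)$ indicate that $a=f|_U$, and define the other coordinates by (V3). Then X is a 0/1 vector satisfying (V1), and it reveals s. Its class sums are determined by $f^1$, hence by t. So the coset X+V is the solution set of a linear system computable from t.

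For $v=2X-\mathbf 1$, the field $v-Av=M(I-P)v$ depends only on that coset. (If the system has no solution, use the zero field.) Lemma 4.3(i) gives zero loss at γ = 1−1/k.

Now let φ be unambiguous, let $\|u\|_\infty\le1$, and put $u^\perp=u-Pu$. If $\langle u,Au\rangle_\mu>0$, then $\|u^\perp\|_{2,\mu}\le\|u\|_{2,\mu}/(k\sqrt{\bar\mu})$. Since all masses are at least one,

$$\|u^\perp\|_\infty\le\|u^\perp\|_{2,\mu}\le\frac1k,\qquad\|u^\perp\|_{1,\mu}\le\sqrt{\bar\mu}\,\|u^\perp\|_{2,\mu}\le\frac{\|u\|_{1,\mu}}k .$$

Applying Lemma 4.6 to Pu yields

$$\langle u,Au\rangle_\mu\le\|Pu\|_{2,\mu}^2\le\left(\tfrac12+\tfrac3k\right)\left(1+\tfrac1k\right)^2\|u\|_{1,\mu}.$$

By Lemma 4.3(iii), ρ ≤ 1/2 + O(1/k).

There are at most $q^{4d}$ subspaces. Each has at most $q^{2(d+1)^3}$ views, which can be enumerated by linear algebra. Since q is polynomial in n, the dimension, masses, weights, fields and running time are all $2^{O(\log^4n)}$. □

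## 5 A Local Search Perceptron for Large Margin Boltzmann Machines

In this section, we show that learning has the same threshold. The structured perceptron [Collins, 2002] can fail when its inference is approximate [Kulesza and Pereira, 2007]. Known remedies adapt the update to the search procedure [Daumé and Marcu, 2005; Huang *et al.*, 2012]. Algorithm 1 does this for local search, by making the predicted labeling less stable wherever it is wrong. It has no tuning parameters and never computes ρ.

**Algorithm 1** The local search perceptron

> Θ ← 0, W ← 0
>
> **for** each example (x, y) **do**
>
> &emsp;predict ỹ ← GREEDY(K), using the field Θx
>
> &emsp;**for all** i with $\tilde y_i\ne y_i$ **do**
>
> &emsp;&emsp;add $y_ix$ to row i of Θ
>
> &emsp;&emsp;add $y_i\tilde y_j$ to the shared weight $w_{ij}=w_{ji}$, for all j ≠ i

We write $\|\mathbf w\|^2=\|\Theta\|_F^2+\sum_{i<j}w_{ij}^2$.

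**Theorem 5.1.** *Let* $\mathbf w^*$ *be any LMBM with* $\Delta=\gamma-2\rho(W^*)>0$*, and let* $L^*_l$ *be its loss on example l. On any sequence, the total number of labels that Algorithm 1 predicts wrongly is at most*

$$\frac{4K\|\mathbf w^*\|^2}{\Delta^2}+\frac2\Delta\sum_lL^*_l .$$

*Round l uses at most lK flips.*

*Proof.* Let S be the set of wrong labels in round l. The sum $\sum_{i\in S}m_i(\tilde y)$ is a linear function $\langle G,\mathbf w\rangle$ of the weights, and the update is $\mathbf w\leftarrow\mathbf w-G$. Counting coordinates gives

$$\|G\|^2\le|S|+4\binom{|S|}2+|S|(K-|S|)\le2K|S| .$$

The stopping rule gives $\langle G,\mathbf w\rangle\ge-K|S|$. Summing (1) over S for the machine $\mathbf w^*$ gives $\langle G,\mathbf w^*\rangle\le L^*_l-\Delta|S|$.

With α = 4K/Δ, the potential $\|\mathbf w-\alpha\mathbf w^*\|^2$ therefore drops by

$$2\langle G,\mathbf w-\alpha\mathbf w^*\rangle-\|G\|^2\ge4K|S|-2\alpha L^*_l .$$

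The potential starts at $\alpha^2\|\mathbf w^*\|^2$ and stays nonnegative, which proves the bound.

In round l we have $|w_{ij}|\le2l$, so F can rise by at most $2lK^2$. Each flip raises it by more than 2K. □

The converse follows from Theorem 4.1 by a reduction in the style of Kearns and Valiant [1994].

**Theorem 5.2.** *Assume that some injective polynomial-time function cannot be inverted on a uniform input, with probability 1/2, in randomized quasi-polynomial time. Fix 0 < ε < 1, and consider sequences with zero loss under a machine* $\mathbf w^*$ *satisfying* $\gamma\ge(2-\varepsilon)\rho(W^*)$*. No polynomial-time online learner has an expected mistake bound polynomial in K and* $\|\mathbf w^*\|/\gamma$ *on all such sequences, even if it is given* $\mathbf w^*$.

*Proof.* Let φ(t,s) state that s lists the input and gate values of a circuit for the function, with output t. Injectivity makes φ unambiguous. Apply Theorem 4.1(b). Let H be a quasi-polynomial bound on $\|h(t)\|_2$, and put $\Theta^*=HI$ and $x=h(t)/H$.

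We can generate independent zero-loss examples by evaluating the function on uniform inputs. If the learner's mistake bound is an integer B ≥ 1, it is correct with probability at least 1/2 in a uniformly chosen round among the first 2B. To invert a challenge t, choose such a round, generate the earlier examples, and present $h(t)/H$ in that round. A correct prediction reveals s. The whole procedure takes quasi-polynomial time. □

## 6 Conclusions and Future Work

We have shown that finding a zero-loss labeling of a Boltzmann machine requires, in the worst case, twice the margin needed to certify it. Table 1 collects the results. Local search already attains the optimal constant.

**Table 1:** The effect of promising that the margin is at least c times a critical margin, for fixed c. Hardness is under the assumptions of Corollary 4.2 and Theorem 5.2.

| Promise | c ≤ 1 | 1 < c < 2 | c > 2 |
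|---|---|---|---|
| γ ≥ cκ | no threshold in general | positive threshold, but inference is hard | zero-loss inference in O(K log K) flips |
| γ ≥ cρ | zero loss need not give the unique MAP | zero loss gives the unique MAP, but inference and learning are hard | zero-loss inference and learning in polynomial time |

Three questions remain open. We have not settled the boundary case c = 2. Our reduction for ρ is quasi-polynomial, and a polynomial one would give NP-hardness there as well. Finally, Theorem 5.1 and Remark 2.4 give efficient learning for γ > 4κ, while Theorem 5.2 rules it out below 2κ. We do not know where in this interval the learning threshold for κ lies.

## References

[Babai *et al.*, 1991] L. Babai, L. Fortnow, and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1, 1991.

[Balcan *et al.*, 2016] M.-F. Balcan, N. Haghtalab, and C. White. k-center clustering under perturbation resilience. In *ICALP*, 2016.

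[Besag, 1986] J. Besag. On the statistical analysis of dirty pictures. *Journal of the Royal Statistical Society B*, 48, 1986.

[Bhaskara *et al.*, 2012] A. Bhaskara, M. Charikar, R. Manokaran, and A. Vijayaraghavan. On quadratic programming with a ratio objective. In *ICALP*, 2012.

[Bilu and Linial, 2010] Y. Bilu and N. Linial. Are stable instances easy? In *Innovations in Computer Science*, 2010.

[Bilu *et al.*, 2013] Y. Bilu, A. Daniely, N. Linial, and M. Saks. On the practically interesting instances of MAXCUT. In *STACS*, 2013.

[Charikar, 2000] M. Charikar. Greedy approximation algorithms for finding dense components in a graph. In *APPROX*, 2000.

[Collins, 2002] M. Collins. Discriminative training methods for hidden Markov models. In *EMNLP*, 2002.

[Dandi *et al.*, 2023] Y. Dandi, D. Gamarnik, and L. Zdeborová. Maximally-stable local optima in random graphs and spin glasses. arXiv:2305.03591, 2023.

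[Daumé and Marcu, 2005] H. Daumé III and D. Marcu. Learning as search optimization. In *ICML*, 2005.

[Dinur *et al.*, 2003] I. Dinur, G. Kindler, R. Raz, and S. Safra. Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica*, 23, 2003.

[Hinton and Sejnowski, 1983] G. E. Hinton and T. J. Sejnowski. Optimal perceptual inference. In *CVPR*, 1983.

[Huang and Sellke, 2025] B. Huang and M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427, 2025.

[Huang *et al.*, 2012] L. Huang, S. Fayong, and Y. Guo. Structured perceptron with inexact search. In *NAACL*, 2012.

[Kearns and Valiant, 1994] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41, 1994.

[Kudekar *et al.*, 2011] S. Kudekar, T. Richardson, and R. Urbanke. Threshold saturation via spatial coupling. *IEEE Trans. on Information Theory*, 57, 2011.

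[Kulesza and Pereira, 2007] A. Kulesza and F. Pereira. Structured learning with approximate inference. In *NIPS*, 2007.

[Miao and Rao, 2009] X. Miao and R. P. N. Rao. Large margin Boltzmann machines. In *IJCAI*, 2009.

[Miao and Rao, 2010] X. Miao and R. P. N. Rao. Large margin Boltzmann machines and large margin sigmoid belief networks. arXiv:1003.4781, 2010.

[Orponen, 1996] P. Orponen. The computational power of discrete Hopfield nets with hidden units. *Neural Computation*, 8, 1996.

[Ravikumar and Lafferty, 2006] P. Ravikumar and J. Lafferty. Quadratic programming relaxations for metric labeling and Markov random field MAP estimation. In *ICML*, 2006.

[Sontag *et al.*, 2010] D. Sontag, O. Meshi, T. Jaakkola, and A. Globerson. More data means less inference: A pseudo-max approach to structured learning. In *NIPS*, 2010.

[Valiant and Vazirani, 1986] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.
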